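\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\re}{\mathbb{R}}
\def \qed {\hfill \vrule height6pt width 6pt depth 0pt}
\begin{document}

\title{On accessibility of the core in spatial majority voting situations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider majority voting over a convex set of multidimensional policies by finitely many voters with Euclidean preferences and feasible ideal policies. The core is assumed to consist of one policy, interior to the policy set. Bhattacharya and Ciardiello (2026) showed that a finite sequence of majority dominations leads from any other policy to this one, provided that the number of voters is even and at least 4, the ideal policies are distinct, no three of them are collinear and none is in the core. We give a short, self-contained proof. Near the core, an explicit path is obtained from an arithmetic progression. All other starting policies are handled by looking at a counterexample nearest to the core. In place of the provisos above, the proof needs only that the ideal policies do not all lie on one line through the core.
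\end{abstract}

{\em Keywords:} Spatial Voting Situations; Core; Accessibility.

\section{Introduction}

A policy in the core of a voting situation cannot be overturned by a majority. Whether majorities can also bring that policy about is a separate matter, on which the parity of the electorate has a bearing. In the usual spatial model with an odd number of voters, a core policy defeats every rival directly (Cox, 1987). With an even number of voters, ties get in the way. Bhattacharya and Ciardiello (2024) show, under regularity assumptions, that a unique interior core policy which is ideal for at most one voter always fails to defeat some rival.

One may then ask whether several rounds of sincere voting can achieve what one round cannot. Bhattacharya and Ciardiello (2026) give an affirmative answer for Euclidean preferences and a singleton interior core, under the further conditions recalled in Proposition 0 below. Their proof, the only earlier one known to us, starts from the pairing of voters on opposite sides of the core (Plott, 1967; Duggan, 2018). It enters the convex hull of the ideal points by a case analysis and approaches the core along a sequence of perpendiculars. It then follows a spiral of approximate reflections around the core, and uses the star-shaped structure of the set of policies which the core fails to defeat to find an exit from that set.

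In this paper we prove their result from two observations. First, close to the core there are two coordinates which majorities are willing to lower in turn by a {\em constant} amount, until both are zero. Secondly, every majority domination reduces the distance to the core and survives a small change in the policy being replaced. So the policies from which the core cannot be reached, if there were any, could not stay at a positive distance from it. The pairing, the path through the convex hull, the spiral and the star-shaped set are all dispensed with.

There are related results in other settings. McKelvey (1976) found that, with Euclidean preferences on an unrestricted multidimensional space and an empty core, majority dominations can lead from anywhere to anywhere. For transferable utility games with a non-empty core, Sengupta and Sengupta (1996) proved that the core is accessible, and K\'oczy (2006) bounded the number of moves required. Our proof relies on none of the results cited.

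Section 2 sets up the model. Section 3 states and proves the result, and Section 4 adds two remarks.

\section{Preliminary definitions, notation and an initial identity}

The set of policies is a convex set $Z\subseteq\re^k,$ $k>1,$ which need not be closed or bounded. We write $x\cdot y$ for the inner product, $\|x\|$ for the Euclidean norm, $cl(A)$ for the closure of $A$ in $\re^k$ and $\#A$ for the cardinality of $A.$

Each member $i$ of a finite set $N$ of voters has an ideal point $\bar x_i\in Z$ and the pay-off function $u_i(x)=-\|x-\bar x_i\|^2,$ which we regard as defined on all of $\re^k.$ We call $G=\langle Z,N,(u_i)_{i\in N}\rangle$ a {\em voting situation}. A {\em majority} is a set of more than $\#N/2$ voters.

\begin{Def}[Domination]
For $x,y\in\re^k,$ we write $x\succ y$ if $u_i(x)>u_i(y)$ for all $i$ in some majority.
\end{Def}

\begin{Def}[The core]
The core $K$ consists of those $y\in Z$ for which no $x\in Z$ satisfies $x\succ y.$
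\end{Def}

\begin{Def}[Accessibility]
A policy $x$ is accessible from a different policy $y$ if there are $w_1,\ldots,w_p\in Z$ with $x=w_1\succ w_2\succ\cdots\succ w_p=y.$
\end{Def}

Throughout, $K=\{x_0\}$ with $x_0$ in the interior of $Z.$ We place the origin at $x_0,$ so that $x_0=0.$ Expanding the squares gives, for all $x,y\in\re^k,$
\begin{equation}\label{gain}
u_i(x)-u_i(y)=\|y\|^2-\|x\|^2+2\,\bar x_i\cdot(x-y).
\end{equation}

\section{The result and its proof}

With its standing assumptions written out, the result of Bhattacharya and Ciardiello (2026) reads as follows.

{\bf Proposition 0} {\em Let $G$ be a voting situation whose core is a single point $x_0$ in the interior of $Z.$ Suppose that $\#N=2n$ with $n>1,$ that the ideal points are distinct and differ from $x_0,$ and that no three of them are collinear. Then $x_0$ is accessible from every $y\in Z\setminus\{x_0\}.$}

Under these assumptions the ideal points cannot all lie on one line. So Proposition 0 is a special case of the statement we prove.

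{\bf Proposition} {\em Let $G$ be a voting situation whose core is a single point $x_0$ in the interior of $Z.$ Suppose that the ideal points do not all lie on one line through $x_0.$ Then $x_0$ is accessible from every $y\in Z\setminus\{x_0\}.$}

We use a Fact and two Lemmata, parts of which are familiar. Fact 1 is the median property of the core (Davis et al., 1972). Lemma 1$(i)$ is also known: it is the zero-radius case of the ``yolk'' bounds on majority moves (see Feld et al., 1989). Lemma 1$(ii)$ is a variant of Lemma 2 of Bhattacharya and Ciardiello (2026), who acknowledge related ideas in McKelvey (1976) and Miller et al.\ (1989). We also follow Bhattacharya and Ciardiello in moving perpendicularly to two lines in turn, and in projecting onto the convex hull of the ideal points.

{\bf Fact 1} {\em There is no $v\in\re^k$ such that $\bar x_i\cdot v>0$ for a majority of voters $i.$}

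{\bf Proof.} Otherwise, for small $\varepsilon>0,$ the point $\varepsilon v$ is in $Z$ and $u_i(\varepsilon v)-u_i(0)=2\varepsilon\,\bar x_i\cdot v-\varepsilon^2\|v\|^2>0$ for each $i$ in that majority. This contradicts $0\in K.$ \qed

{\bf Lemma 1} {\em Let $x,y\in\re^k.$\\
$(i)$ If $x\succ y,$ then $\|x\|<\|y\|.$\\
$(ii)$ If $\|x\|<\|y\|$ and $\bar x_i\cdot x=\bar x_i\cdot y$ for some ideal point $\bar x_i\neq0,$ then $x\succ y.$}

{\bf Proof.} $(i)$ If $\|x\|\geq\|y\|$ then, by (\ref{gain}), each voter $j$ who strictly prefers $x$ to $y$ has $\bar x_j\cdot(x-y)>0.$ By Fact 1, these voters are not a majority.

$(ii)$ Suppose $x\succ y$ fails. Then $T=\{j\in N\mid u_j(x)\leq u_j(y)\}$ contains at least half of the voters. By (\ref{gain}), $\bar x_j\cdot(y-x)>0$ for each $j\in T.$ In particular $i\notin T,$ so $T\cup\{i\}$ is a majority. For small $\varepsilon>0,$ the vector $v=y-x+\varepsilon\bar x_i$ satisfies $\bar x_j\cdot v>0$ for each $j\in T\cup\{i\},$ contrary to Fact 1. \qed

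{\bf Lemma 2} {\em Under the assumptions of the Proposition, let $B\subseteq Z$ be an open ball centred at $0.$ Then $0$ is accessible from every $y\in B\setminus\{0\}.$}

{\bf Proof.} Take unit vectors $e,f$ parallel to two linearly independent ideal points. Choose their signs so that $\lambda=e\cdot y\geq0$ and $c=e\cdot f\in[0,1).$ By Lemma 1$(ii),$ any move of a point $x$ which reduces $\|x\|$ and preserves one of the two numbers
$$s=e\cdot x,\qquad t=f\cdot x$$
is a domination. Such moves never leave $B,$ and we use no others.

On the plane spanned by $e$ and $f,$ the pair $(s,t)$ is a system of coordinates. There $\|x\|^2=s^2+(t-cs)^2/(1-c^2),$ that is,
\begin{equation}\label{norm}
(1-c^2)\|x\|^2=(s-t)^2+2(1-c)\,st.
\end{equation}
It suffices to reach a point of this plane with a zero coordinate, since such a point either is the origin or can be moved to the origin at once.

First move $y$ to its orthogonal projection $\lambda e,$ unless it is there already. This point has coordinates $(\lambda,c\lambda).$ If $c\lambda=0$ we are done. Otherwise both coordinates are positive and they differ by $\delta=(1-c)\lambda>0.$

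Now, as long as both coordinates are positive, lower the larger one by $2\delta,$ stopping at zero if it would become negative:
$$(\lambda,\,\lambda-\delta)\to(\lambda-2\delta,\,\lambda-\delta)\to(\lambda-2\delta,\,\lambda-3\delta)\to\cdots.$$
Before each such move $|s-t|=\delta,$ and after it $|s-t|\leq\delta,$ while the product $st$ strictly decreases. By (\ref{norm}), each move reduces the norm, and so it is a domination. Since $\delta$ is fixed, a coordinate becomes zero after finitely many moves. \qed

{\bf The remainder of the proof of the Proposition}

Let $F$ be the set of points of $Z\setminus\{0\}$ from which $0$ is not accessible, and suppose $F\neq\emptyset.$ Let $z$ be a point of least norm in $cl(F).$ By Lemma 2, $z\neq0.$

There is an $x\in Z$ with $x\succ z.$ If $z\in Z,$ this holds because $K=\{0\}.$ If $z\notin Z,$ let $x$ be the point nearest to $z$ in the convex hull of the ideal points, which is a compact subset of $Z.$ Then $x\neq z$ and $(z-x)\cdot(\bar x_i-x)\leq0,$ so $\|x-\bar x_i\|<\|z-\bar x_i\|$ for every voter $i.$

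By Lemma 1$(i),$ $\|x\|<\|z\|.$ Hence $x\notin F$: either $x=0$ or $0$ is accessible from $x.$ As the pay-off functions are continuous, $x\succ y$ for every $y$ close enough to $z,$ and therefore for some $y\in F.$ But then $0$ is accessible from this $y,$ a contradiction. \qed

\section{A couple of concluding remarks}

First, the proof makes no use of the parity of $\#N.$ It also allows several voters to share an ideal point, and it allows $x_0$ to be the ideal point of some voters.

Secondly, the path in Lemma 2 has at most $\lceil1/(1-c)\rceil+1$ moves. When $Z=\re^k,$ the ball $B$ may be taken as large as we please, so Lemma 2 already proves the Proposition, with this bound for every starting policy. For a general $Z,$ the last part of the proof is by contradiction and gives no explicit bound.

\section*{References}

\begin{description}

\item Bhattacharya, A., Ciardiello, F. (2024). How sensitive are the results in voting theory when just one other voter joins in? Some instances with spatial majority voting. Discussion Papers in Economics, No.\ 24/03, University of York.

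\item Bhattacharya, A., Ciardiello, F. (2026). On accessibility of the core in mutidimensional spatial majority voting situations. arXiv:2609.10029.

\item Cox, G. W. (1987). The uncovered set and the core. American Journal of Political Science, 31: 408--422.

\item Davis, O. A., DeGroot, M. H., Hinich, M. J. (1972). Social preference orderings and majority rule. Econometrica, 40: 147--157.

\item Duggan, J. (2018). Necessary gradient restrictions at the core of a voting rule. Journal of Mathematical Economics, 79: 1--9.

\item Feld, S. L., Grofman, B., Miller, N. R. (1989). Limits on agenda control in spatial voting games. Mathematical and Computer Modelling, 12: 405--416.

\item K\'oczy, L. \'A. (2006). The core can be accessed with a bounded number of blocks. Journal of Mathematical Economics, 43: 56--64.

\item McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. Journal of Economic Theory, 12: 472--482.

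\item Miller, N. R., Grofman, B., Feld, S. L. (1989). The geometry of majority rule. Journal of Theoretical Politics, 1: 379--406.

\item Plott, C. R. (1967). A notion of equilibrium and its possibility under majority rule. American Economic Review, 57: 787--806.

\item Sengupta, A., Sengupta, K. (1996). A property of the core. Games and Economic Behavior, 12: 266--273.

\end{description}

\end{document}
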